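\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\tilde{p}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\LV}{\textsc{Locate-and-Verify}}
\newcommand{\IR}{\textsc{Insertion-Rank}}

\begin{document}
\title{Ranking under Noisy Comparisons: The Leading Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $(\epsilon,\delta)$-PAC ranking of $n$ elements under strong
stochastic transitivity and the stochastic triangle inequality, a problem
whose sample complexity was known only up to constant factors. We give an
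algorithm that uses
$(1+o(1))\frac{n}{2\epsilon^2}\ln\frac{n^2}{\delta}$ comparisons in
expectation, and in the worst case when $\delta\ge e^{-\sqrt n}$. We also
show that for $\epsilon\le\frac14$ every algorithm needs a
$(1-\delta-o(1))/(1+\epsilon^2)$ fraction of this number. The leading
constant is therefore exact as $\epsilon,\delta\to0$. The main tool is an
allocation of comparisons showing that, to first order, no ranking is harder
to verify than one in which all elements are tied.
\end{abstract}

\section{Introduction}
\subsection{Background}
Without noise, sorting $n$ elements takes $(1+o(1))n\log_2 n$ comparisons.
When a comparison is a match, a click or a human judgment, its outcome is
random, and it becomes less reliable as the two elements get closer. One then
asks for a ranking that may err only on nearly tied pairs.

Falahatgar, Orlitsky, Pichapati and Suresh~\cite{FOPS17} showed that under two
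natural assumptions, $\cO(n\log n(\log\log n)^3/\epsilon^2)$ comparisons
produce such a ranking with probability $1-\frac1n$. The $\log\log n$ factors
were later removed~\cite{FJOPR18}, which settled the order of growth. In this
paper we find the constant.

\subsection{Notation}
We use the model of~\cite{FOPS17}. There is an unknown true ranking of $n$
elements. Element $i$ wins a comparison with $j$ with probability
$\frac12+\tp(i,j)$, independently of all other comparisons. Here
$\tp(j,i)=-\tp(i,j)$, and $\tp(i,j)\ge0$ if $i$ ranks above $j$. Whenever $i$
ranks above $j$ and $j$ above $k$, we assume

(1) \emph{Strong stochastic transitivity (SST):}
$\tp(i,k)\ge\max(\tp(i,j),\tp(j,k))$;

(2) \emph{Stochastic triangle inequality (STI):}
$\tp(i,k)\le\tp(i,j)+\tp(j,k)$.

All our lists run from worst to best. A list is an \emph{$\epsilon$-ranking}
if $\tp(a,b)\le\epsilon$ whenever $a$ precedes $b$. An algorithm is
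\emph{$(\epsilon,\delta)$-PAC} if on every such model it outputs an
$\epsilon$-ranking with probability at least $1-\delta$. Throughout,
$0<\epsilon<\frac12$, $0<\delta\le\frac12$, and
\[
N^*=\frac{n}{2\epsilon^2}\ln\frac{n^2}{\delta}.
\]
Terms $o(\cdot)$ refer to $n\to\infty$ and are uniform in $\epsilon$, $\delta$
and the model.

Let $x^+=\max(x,0)$. A \emph{gap matrix} is a real antisymmetric matrix $g$
with
\begin{equation}\label{eq:tri}
g(i,k)^+\le g(i,j)^++g(j,k)^+\qquad\text{for all }i,j,k.
\end{equation}
As observed in~\cite{FOPS17}, $\tp$ has this property. Indeed, if
$\tp(i,k)>0$, then \eqref{eq:tri} follows from STI when $j$ ranks between $i$
and $k$, and from SST otherwise.

\subsection{Paper outline}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:results}
lists our results. Section~\ref{sec:verify} constructs the allocation used to
verify a ranking. Section~\ref{sec:rank} gives the ranking algorithm and the
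lower bound, and Section~\ref{sec:conclusion} concludes. The proofs are in the
appendices.

\section{Related work}\label{sec:related}
The closest result is by Falahatgar, Jain, Orlitsky, Pichapati and
Ravindrakumar~\cite{FJOPR18}, who rank under SST and STI with
$\cO(n\log n/\epsilon^2)$ comparisons for $\delta\ge\frac1n$. This matches the
order of the $\Omega(\frac n{\epsilon^2}\log\frac n\delta)$ lower bound
of~\cite{FOPS17}. Without STI, quadratically many comparisons are
needed~\cite{FHOPR17}. Order-optimal bounds for the Plackett-Luce model appear
in~\cite{RLS18}. To our knowledge, no earlier work identifies the leading
constant under SST and STI.

Constants are known when every comparison is wrong with the same known
probability $\frac12-\epsilon$. Feige et al.~\cite{FRPU94} found the order of
growth in that model. For fixed $\epsilon$ and vanishing error probability, Gu
and Xu~\cite{GX23} showed that
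\[
(1\pm o(1))\left(\frac1{I(\epsilon)}
+\frac1{2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}}\right)n\ln n
\]
comparisons are necessary and sufficient, where
$I(\epsilon)=(\frac12+\epsilon)\ln(1+2\epsilon)+(\frac12-\epsilon)\ln(1-2\epsilon)$.
For small $\epsilon$ this is about $\frac58n\ln n/\epsilon^2$. Their lower
bound carries over to our model, but their algorithm needs the noise to be the
same on all pairs. Gretta and Price~\cite{GP24} found the constant for binary
search with unequal, monotone noise.

Another line of work fixes the instance, lets $\delta\to0$, and expresses the
constant as the value of an allocation problem~\cite{Chernoff59,GK16}. It has
been applied to comparisons under parametric models~\cite{CCL17,GR26}.
Section~\ref{sec:verify} bounds the value of such a problem over all models
with SST and STI.

We borrow several ideas. Random anchors and bins come from~\cite{FOPS17}, and
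checking a tentative ranking is used in~\cite{FJOPR18}. From~\cite{GX23} we
take the plan of searching with low confidence, verifying, and reinserting the
rejected elements. We also take from it the division of the lower bound into
comparisons between and within clusters. Our search queries the posterior
median~\cite{Horstein63,BZ74}, and its analysis is close to that
of~\cite{GP24}. Combinatorial Hodge theory, which we use in
Lemma~\ref{lem:triangles}, was brought to ranking in~\cite{JLYY11}.

\section{New results}\label{sec:results}
Under SST and STI we prove the following.
\begin{itemize}
\item An $(\epsilon,\delta)$-PAC ranking algorithm that uses $(1+o(1))N^*$
comparisons in expectation, and in the worst case if $\delta\ge e^{-\sqrt n}$
(Theorem~\ref{thm:upper}). For $\delta=\frac1n$, the setting
of~\cite{FOPS17,FJOPR18}, this is $(\frac32+o(1))n\ln n/\epsilon^2$.
\item A lower bound of $(1-\delta-o(1))N^*/(1+\epsilon^2)$ expected
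comparisons for $\epsilon\le\frac14$ (Theorem~\ref{thm:lower}). For small
$\epsilon$ and slowly vanishing $\delta$, the complexity is thus about
$n\ln n/\epsilon^2$, which is $\frac85$ times that of the equal-noise model.
\item An allocation of comparisons that verifies any ranking at the cost per
element of verifying tied elements (Theorem~\ref{thm:design}).
\end{itemize}

\section{Verifying a ranking}\label{sec:verify}
\subsection{Outline}
Suppose we believe that $k$ elements have gap matrix $p$, measured in units of
$\epsilon$, and that $p$ is \emph{sorted}: $p(j,i)\ge0$ for $i<j$. Compare
each pair $w_{ij}T/(2\epsilon^2)$ times. If the true gap matrix is $q$, then
by Hoeffding's inequality the outcomes resemble $p$ with probability at most
about $\exp(-T\sum_{i<j}w_{ij}(p(i,j)-q(i,j))^2)$. We want this sum to be at
least $1$ whenever $q(a,b)\ge1$ for some $a<b$.

If all elements are tied, weight $2/k$ on every pair works. If all consecutive
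gaps are at least $\frac14$, weight $1$ on consecutive pairs works. Both
allocations have total weight $k-1$. We show that total weight $k$ suffices
for every $p$.

\subsection{Weights}
Let $d_{ij}=2p(j,i)$ for $i\le j$. By \eqref{eq:tri},
\begin{equation}\label{eq:d}
\max(d_{im},d_{mj})\le d_{ij}\le d_{im}+d_{mj}\qquad(i\le m\le j).
\end{equation}
Given $z_1,\dots,z_k>0$, define
\[
\alpha_j=z_j\Big(1+\sum_{i<j}\alpha_id_{ij}\Big),\qquad
\beta_i=z_i\Big(1+\sum_{j>i}d_{ij}\beta_j\Big).
\]
Give a nonempty sequence $c_1<\dots<c_t$ the mass
$z_{c_1}d_{c_1c_2}z_{c_2}\cdots d_{c_{t-1}c_t}z_{c_t}$. Then $\alpha_j$ is the
mass of the sequences ending at $j$, and $\beta_i$ is the mass of those
starting at $i$. Let $\Gamma=\sum_j\alpha_j=\sum_i\beta_i$ be the total mass,
and set
\[
w_{ij}=w_{ji}=\frac{\alpha_i\beta_j}{\Gamma}\quad(i\le j),\qquad
r_m=\Big(\sum_{c=1}^kw_{mc}\Big)^{-1},\qquad s_m=r_mw_{mm}.
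\]
For $x\in\mathbb R^k$, let $\nu_m(x)=r_m\sum_cw_{mc}x_c$ be the weighted
average of $x$ around $m$.

The first lemma attaches additive lengths $\ell_{ij}$ to these weights.

\begin{Lemma}\label{lem:weights}
For every $z$ and $m$:
\begin{enumerate}
\item[(a)] $z_m\le1/r_m\le2z_m$, and $u_m=\alpha_m/\beta_m$ is nondecreasing
in $m$.
\item[(b)] $\sum_{i<m}w_{im}d_{im}\le1$ and $\sum_{j>m}w_{mj}d_{mj}\le1$.
\item[(c)] There are $\ell_1,\dots,\ell_{k-1}\ge0$ such that
$\nu_t(x)-\nu_{t+1}(x)=\ell_t\sum_{i\le t<j}w_{ij}(x_i-x_j)$ for all $t$ and
$x$.
\item[(d)] With $\ell_{ij}=\ell_i+\dots+\ell_{j-1}$, both
$\sum_{i<m}w_{im}\ell_{im}$ and $\sum_{j>m}w_{mj}\ell_{mj}$ are at most $s_m$,
and
$\sum_{i<m}w_{im}(d_{im}-\ell_{im})=\sum_{j>m}w_{mj}(d_{mj}-\ell_{mj})$.
\end{enumerate}
\end{Lemma}

In general $d$ is only subadditive. The next lemma shows that it differs from
$\ell$ by a nonnegative combination of triangles.

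\begin{Lemma}\label{lem:triangles}
There are $\omega_{imj}\ge0$, for $i<m<j$, such that for every array
$\Lambda$,
\[
\sum_{i<j}w_{ij}(d_{ij}-\ell_{ij})\Lambda_{ij}
=\sum_{i<m<j}\omega_{imj}(\Lambda_{im}+\Lambda_{mj}-\Lambda_{ij}).
\]
Moreover, $\sum_i\omega_{imj}\le w_{mj}\min(r_m,d_{mj})$ and
$\sum_j\omega_{imj}\le w_{im}r_m$.
\end{Lemma}

Choosing $z$ by a fixed-point argument gives the allocation.

\begin{Theorem}\label{thm:design}
Let $p$ be a sorted $k\times k$ gap matrix and let $\rho_1,\dots,\rho_k>0$.
There are weights $w_{ij}>0$ with $\sum_{i<j}w_{ij}\le\sum_m\frac1{2\rho_m}$
such that for every gap matrix $q$,
\[
\sum_{i<j}w_{ij}\big(p(i,j)-q(i,j)\big)^2\ \ge\ 2q(a,b)-\rho_a-\rho_b
\]
for all $a<b$ such that $a=1$, or $b=k$, or $q(a,b)\ge\rho_a+\rho_b$.
\end{Theorem}

Taking all $\rho_m=\frac12$ gives total weight at most $k$. Smaller values of
$\rho_1$ and $\rho_k$ will let us concatenate lists that were verified
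separately.

\section{Ranking}\label{sec:rank}
The main algorithm ranks most elements at the optimal rate. It passes the rest
to a simple algorithm that loses a constant factor, which we present first.

\subsection{Insertion ranking}\label{sec:insertion}
\IR\ maintains a list of well-separated pivots. Each new element is located by
noisy binary search, and is then either attached to a nearby pivot or made a
pivot. Appendix~\ref{app:insertion} gives the details.

\begin{Lemma}\label{lem:insertion}
\IR$(S,\epsilon,\delta)$ always uses
$\cO\big(\frac{|S|}{\epsilon^2}\ln\frac{|S|}\delta\big)$ comparisons, and its
output is an $\epsilon$-ranking of $S$ with probability at least $1-\delta$.
\end{Lemma}

\subsection{\LV}\label{sec:main}
\subsubsection{Algorithm outline}
Suppose that about $K$ elements lie within $\cO(\epsilon)$ of an element $e$.
We find this neighborhood with about $\frac1{2\epsilon^2}\ln\frac nK$
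comparisons. We then verify the position of $e$ with about
$\frac1{2\epsilon^2}\ln\frac{nK}\delta$ more, where the factor $K$ pays for a
union bound over nearby pairs. The sum is $N^*/n$ whatever $K$ is.

\begin{algorithm}[H]
\caption{\LV}
\textbf{Input:} $n$ elements, bias $\epsilon$, confidence $\delta$, slack $\eta$.
\begin{enumerate}
\item Sample and rank anchors. Form groups and markers.
\item Put each other element $e$ in the bin \textsc{Locate}$(e)$, and trim the bins.
\item Divide the binned elements into zones, and run \textsc{Block-Test} or
\textsc{Band-Test} on each. List the accepted elements zone by zone.
\item Reinsert all remaining elements.
\end{enumerate}
\textbf{Output:} the resulting list.
\end{algorithm}

Fix $\eta\le10^{-3}$ with $1/\eta$ an integer. The following constants depend
only on $\eta$:
\[
\gamma=\eta^6,\quad L=\gamma^{-2},\quad\tau=\eta/L,\quad Y=\frac1{\eta\gamma},
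\quad B_0=\eta^{-4},\quad B_{y+1}=4B_y+1,\quad R=\frac{B_YL}\eta.
\]
In the analysis $n$ is large in terms of $\eta$. Constants in $\cO(\cdot)$ are
absolute, while $\cO_\eta(\cdot)$ and $o(\cdot)$ may depend on $\eta$.

Let $g=\tp/\epsilon$. For $t\ge0$, write $a\preceq_tb$ if $g(a,b)\le t$. By
\eqref{eq:tri}, $a\preceq_sb\preceq_tc$ implies $a\preceq_{s+t}c$. We estimate
$g(a,b)$ from the fraction of wins in fresh comparisons, in three ways. The
probability bounds below all follow from Hoeffding's inequality.
\begin{itemize}
\item A \emph{heavy estimate} uses
$\lceil\ln(2n^4/\delta)/(2\eta^2\epsilon^2)\rceil$ comparisons. It errs by
more than $\eta$ with probability at most $\delta/n^4$.
\item A \emph{light estimate} uses $\lceil\sqrt{\ln n}/\epsilon^2\rceil$
comparisons. It errs by more than $\tau$ with probability at most
$2e^{-2\tau^2\sqrt{\ln n}}$.
\item A \emph{probe} with weight $w$, level $T$ and window $W$ (an interval)
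uses $\lceil(wT+2\sqrt{\ln n})/(2\epsilon^2)\rceil$ comparisons, so it obeys
the same error bound as a light estimate. It \emph{passes} if the estimate
lies in $W$. Its \emph{evidence} is $\cE=w\cdot\mathrm{dist}(g(a,b),W)^2$, and
it passes with probability at most $e^{-T\cE}$.
\end{itemize}
The algorithm calls \IR\ twice, with confidence $\delta/n$, and takes
$\cO_\eta(n)$ heavy estimates. A run is \emph{sound} if both calls succeed and
no heavy estimate errs by more than $\eta$. This has probability at least
$1-3\delta/n$. Each lemma below assumes that the run has been sound so far.

\subsubsection{Analysis of \LV}
\textbf{Creating anchors.}
Make each element an anchor independently with probability $\gamma$, and order
the anchors by \IR\ with bias $\eta\epsilon$. Add a first anchor $\bot$ that
always loses and a last anchor $\top$ that always wins; this preserves SST and
STI. Now $s\preceq_\eta s'$ whenever the anchor $s$ is not after $s'$.

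Scan the list, starting with $\bot$ as the \emph{leader}. An anchor $s$
replaces the current leader $c$ if a heavy estimate of $g(s,c)$ exceeds $1$.
Let $c_1=\bot,\dots,c_M=\top$ be the leaders. The \emph{group} $A_j$ consists
of $c_j$ and the anchors between it and the next leader. Then
\begin{equation}\label{eq:groups}
g(c_{j+1},c_j)>1-\eta,\qquad |g(s,s')|\le1+2\eta\quad\text{for }s,s'\in A_j.
\end{equation}
Write $n_j^{(r)}=\sum_{|j'-j|\le r}|A_{j'}|$.

A group $A$ is \emph{large} if $|A|\ge R^2$. In a large group choose $R+1$
\emph{markers}, including its first and last anchors, with at most $|A|/R$
anchors between consecutive markers. Take a heavy estimate for every pair of
these markers. In the other groups every anchor is a marker. Altogether we
have taken at most two heavy estimates per anchor.

\medskip\noindent\textbf{Locating elements.}
Each marker has a \emph{point bin}, and each pair of consecutive markers has a
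\emph{gap bin}. For an element $e$ in a bin, $\lo(e)$ and $\up(e)$ are the
lower and upper markers of the bin; they coincide for a point bin.
\emph{Region} $j$ consists of the bins whose lower marker is in $A_j$.

\begin{algorithm}[H]
\caption{\textsc{Locate}}
\textbf{Input:} element $e$.\\
\textbf{Initialize:} $\epsilon'=(1-\eta)\epsilon$, and $\mu$ uniform on
$[0,1]$. Cut $[0,1]$ into consecutive intervals $V_1,\dots,V_M$ with lengths
proportional to $n_j^{(5)}$.\\
\textbf{repeat}, giving up rather than exceeding $\ln^2n/\epsilon^2$ comparisons:
\begin{enumerate}
\item Let $V_j$ contain the median of $\mu$. Compare $e$ with $c_j$ once. Set
$X=1$ if $e$ wins and $X=-1$ otherwise.
\item Multiply the density of $\mu$ by $1+2\epsilon'X$ to the right of the
median, and by $1-2\epsilon'X$ to its left.
\item With probability $\lambda=\epsilon^2(\ln n)^{-3/4}$, take light
estimates of $g(e,t)$ for all markers $t$ in $A_{j-2},\dots,A_{j+2}$. If one
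lies in $[-3\eta,3\eta]$, \textbf{output} the point bin of that marker.
Otherwise, if some marker has a positive estimate and the next marker a
negative one, \textbf{output} their gap bin.
\end{enumerate}
\end{algorithm}

Call $e$ \emph{well placed} if \textsc{Locate} outputs a bin and none of its
estimates errs by more than $\tau$, and \emph{misplaced} otherwise. Let $i(e)$
be the index for which $e$ lies between $c_{i(e)}$ and $c_{i(e)+1}$ in the
true ranking, and let $K(e)=n^{(4)}_{i(e)}$.

\begin{Lemma}\label{lem:locate}
\textsc{Locate}$(e)$ uses at most
$\big(\ln\frac n{K(e)}+o(\ln n)\big)/(2\epsilon'^2)$ comparisons in
expectation, and $e$ is well placed with probability $1-o(1)$. In that case
$\lo(e)\preceq_{4\eta}e\preceq_{4\eta}\up(e)$, and the region $j$ of $e$
satisfies $|j-i(e)|\le1$.
\end{Lemma}

Next we \emph{trim}, by setting aside arbitrary elements. A gap bin between
two markers of a large group $A$ keeps at most
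$\sigma_A=\lceil2L|A|/R\rceil$ elements, and any other gap bin keeps at most
$2L$. After that, region $j$ keeps at most $3Ln_j^{(2)}$ elements.

For the analysis, cut the true ranking into segments of length $L$, the last
possibly shorter. Call an element \emph{lonely} if its segment contains no
anchor.

\begin{Lemma}\label{lem:trim}
The number of trimmed elements is at most twice the number of elements that
are lonely or misplaced.
\end{Lemma}

\noindent\textbf{Verifying zones.}
For each large group, the elements of the bins whose markers all lie in that
group form a \emph{band}. Every other nonempty gap bin is a \emph{block}.
Every other point bin is cut into blocks of $2L$ elements, the last possibly
smaller. Bands and blocks are \emph{zones}, and are ordered as their bins are.

A zone has end markers $t^-$ and $t^+$. For a block they are the markers of
its bin, and for a band they are the first and last markers of its group. The
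marker $t^+$ of a zone is not after the marker $t^-$ of any later zone. All
probes in region $j$ have level
\[
T_j=\frac1{1-300\eta}\ln\frac{n\,n_j^{(3)}\ln n}{\delta}.
\]
A block is small enough that we can learn its gap matrix and apply
Theorem~\ref{thm:design}.

\begin{algorithm}[H]
\caption{\textsc{Block-Test}}
\textbf{Input:} a block of $k$ elements.
\begin{enumerate}
\item Take light estimates for all pairs. Find an order $e_1,\dots,e_k$ and a
gap matrix $p$, sorted in this order, that is within $\tau$ of every estimate.
Reject the block if there is none.
\item Take heavy estimates of $g(t^-,e_1)$ and $g(e_k,t^+)$. Reject the block
if either exceeds $5\eta$.
\item Obtain $w$ from Theorem~\ref{thm:design} with $\rho_1=\rho_k=\eta$ and
all other $\rho_m=\frac12$. For $i<j$, probe $g(e_i,e_j)$ with weight $w_{ij}$
and window $[p(i,j)-3\tau,\,p(i,j)+3\tau]$.
\end{enumerate}
\textbf{Output:} accept $e_1,\dots,e_k$, in this order, if all probes pass.
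\end{algorithm}

Learning the order within a band could cost too much. Instead we find a scale
at which most elements see nearly the same gap to all their neighbors.

List the band as $e_1,\dots,e_k$ in bin order, and let $\sigma=\sigma_A$.
Because of the trimming,
\begin{equation}\label{eq:spacing}
\up(e_i)\text{ is not after }\lo(e_{i'})\quad\text{if }i'\ge i+\sigma.
\end{equation}
Let $G(i,i')$ be the largest absolute value of a heavy estimate among the
markers from $\lo(e_i)$ to $\up(e_{i'})$, or $0$ if there is only one such
marker. By \eqref{eq:groups}, $G\le1+3\eta$. Position $i$ is
\emph{regular at scale $B$} if $2B\sigma<i\le k-2B\sigma$ and
\[
G_i:=G(i-2B\sigma,i+2B\sigma)\le
\min\big(G(i-B\sigma,i-\sigma),\,G(i+\sigma,i+B\sigma)\big)+\eta.
\]
The \emph{neighbors} of $e_i$ are the elements $e_{i\pm l\sigma}$ with
$B<l\le2B$.

\begin{algorithm}[H]
\caption{\textsc{Band-Test}}
\textbf{Input:} a band $e_1,\dots,e_k$.
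\begin{enumerate}
\item Choose $B\in\{B_0,\dots,B_{Y-1}\}$ with the most regular positions.
\item For each element $e$, probe $g(\lo(e),e)$ and $g(e,\up(e))$ with weight
$\eta$ and window $(-\infty,5\eta]$.
\item For neighbors $e_i,e_{i'}$ with $i<i'$ and at least one regular
position, probe $g(e_{i'},e_i)$ with weight $1/B$. The window is the
intersection of $[G_h-22\eta,G_h+22\eta]$ over the regular $h\in\{i,i'\}$.
\end{enumerate}
\textbf{Output:} accept, in order, each regular $e_i$ for which its own probes
in Step 3 and its neighbors' probes in Step 2 all pass.
\end{algorithm}

The total weight is at most $k+1/\eta$ in a block and at most $(1+2\eta)k$ in
a band. The next lemma says that few elements are rejected.

\begin{Lemma}\label{lem:complete}
A band of $k$ elements in the group $A$ has at most $4\gamma k+60|A|$
irregular positions. Every other rejection in either test can be charged to a
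misplaced element, or to a light estimate or probe that errs by more than
$\tau$. Each of these is charged $\cO_\eta(1)$ times.
\end{Lemma}

No probe depends on the outcome of another, so we may regard all probes as
specified before any is run. A \emph{candidate} is an element that can still
be accepted at that moment. For a candidate $a$, let $\cE(a)$ be the total
evidence of the probes that must pass for $a$ to be accepted. Let $\cE(a,b)$
be the total over the union of the probes of $a$ and of $b$.

\begin{Lemma}\label{lem:evidence}
Let $a$ and $b$ be candidates in a zone with end markers $t^-$ and $t^+$.
\begin{enumerate}
\item[(a)] $\cE(a)\ge\min(1,2h-\frac12)-150\eta$, both for $h=g(a,t^+)$ and
for $h=g(t^-,a)$.
\item[(b)] If $a$ precedes $b$ and $g(a,b)>1+100\eta$, then
$\cE(a,b)\ge1-3\eta$.
\end{enumerate}
\end{Lemma}

Part (b) handles errors within a zone. Two applications of part (a) handle
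errors across zones.

\begin{Lemma}\label{lem:accepted}
With probability $1-o(\delta)$, the accepted elements form a
$(1+100\eta)\epsilon$-ranking.
\end{Lemma}

\noindent\textbf{Reinserting the rest.}
The \emph{leftovers} are the elements that were not accepted, including the
anchors other than $\bot$ and $\top$. Order them by \IR\ with bias
$\eta\epsilon$. Write the accepted list as $y_1,y_2,\dots$, with $y_0=\bot$
and with $y_v=\top$ beyond its end. Let $H=\eta^{-3}$, and start a pointer at
$v=0$.

For each leftover $e$ in order, add $H$ to $v$ for as long as a heavy estimate
of $g(e,y_{v+H})$ is positive. Then take heavy estimates of $g(e,y)$ for
$y=y_{v+1},\dots,y_{v+H-1}$. Place $e$ just before the first of
$y_{v+1},\dots,y_{v+H}$ whose estimate is not positive.

\begin{Lemma}\label{lem:reinsert}
Reinserting $x$ leftovers takes at most $n/H+xH$ heavy estimates. It turns a
$(1+100\eta)\epsilon$-ranking of the accepted elements into a
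$(1+103\eta)\epsilon$-ranking of all elements.
\end{Lemma}

We run \LV\ with bias $\epsilon/(1+103\eta)$ and let $\eta$ decrease slowly
with $n$. This gives the main theorem.

\begin{Theorem}\label{thm:upper}
Under SST and STI, there is an $(\epsilon,\delta)$-PAC ranking algorithm that
uses at most
\[
(1+o(1))\,\frac n{2\epsilon^2}\ln\frac{n^2}\delta
\]
comparisons in expectation. If $\delta\ge e^{-\sqrt n}$, it never exceeds this
number.
\end{Theorem}

For the lower bound we use clusters of tied elements, a few of which hide a
pair with gap just above $\epsilon$. The first term below is the cost of
finding the clusters, and the second is the cost of checking them.

\begin{Theorem}\label{thm:lower}
Let $\epsilon\le\frac14$. For every $(\epsilon,\delta)$-PAC ranking algorithm
there is a model satisfying SST and STI on which its expected number of
comparisons is at least
\[
(1-\delta-o(1))\left(\frac{n\ln n}{I(\epsilon)}
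+\frac{n\ln(n/\delta)}{-2\ln(1-\epsilon^2)}\right)
\ \ge\ \frac{1-\delta-o(1)}{1+\epsilon^2}\,N^*.
\]
\end{Theorem}

\begin{Corollary}
As $n\to\infty$ and $\epsilon,\delta\to0$, at any relative rates, the minimax
expected number of comparisons for $(\epsilon,\delta)$-PAC ranking is
asymptotic to $\frac n{2\epsilon^2}\ln\frac{n^2}\delta$.
\end{Corollary}

\section{Conclusion}\label{sec:conclusion}
We found the leading constant of PAC ranking under SST and STI for small
$\epsilon$ and $\delta$. For fixed $\epsilon\le\frac14$ and vanishing $\delta$,
our bounds still differ by a factor of at most $1+\epsilon^2$, and we do not
know the exact dependence on $\epsilon$. The $o(1)$ term in
Theorem~\ref{thm:upper} also decays extremely slowly, so the algorithm is not
practical as stated. Approaching the same constant at moderate $n$ remains
open.

\appendix
\section{Proofs of Section~\ref{sec:verify}}

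\subsection*{Proof of Lemma~\ref{lem:weights}}
\begin{proof}
(a) Let $\alpha_{\le m}=\sum_{i\le m}\alpha_i$ and
$\beta_{>m}=\sum_{j>m}\beta_j$. A sequence either ends by $m$, or starts after
$m$, or steps from some $i\le m$ to some $j>m$. This gives the first identity
below, and the recursions for $\alpha_m$ and $\beta_m$ give the second:
\begin{align*}
\Gamma&=\alpha_{\le m}+\beta_{>m}+\sum_{i\le m<j}\alpha_i\beta_jd_{ij},\\
\frac{\Gamma}{r_mz_m}=\frac{\alpha_{\le m}\beta_m+\alpha_m\beta_{>m}}{z_m}
&=\alpha_{\le m}+\beta_{>m}+\sum_{i\le m<j}\alpha_i\beta_j(d_{im}+d_{mj}).
\end{align*}
By \eqref{eq:d}, the second expression lies between $\Gamma$ and $2\Gamma$.
Also by \eqref{eq:d}, $\alpha_m/z_m$ is nondecreasing and $\beta_m/z_m$ is
nonincreasing, so $u_m$ is nondecreasing.

(b) The number $\pi_m=w_{mm}/z_m$ is the fraction of the total mass carried by
sequences through $m$, so $\pi_m\le1$. The recursions give
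\begin{equation}\label{eq:dflow}
\sum_{i<m}w_{im}d_{im}=\pi_m-\beta_m/\Gamma,\qquad
\sum_{j>m}w_{mj}d_{mj}=\pi_m-\alpha_m/\Gamma.
\end{equation}

(c) Let $x_L$ be the $\alpha$-weighted average of $x_1,\dots,x_t$, and let
$x_R$ be the $\beta$-weighted average of $x_{t+1},\dots,x_k$. For
$m\in\{t,t+1\}$, $\nu_m(x)$ is a convex combination of $x_L$ and $x_R$ with
coefficients in the ratio $\alpha_{\le t}:u_m\beta_{>t}$. Since
$u_t\le u_{t+1}$, the difference $\nu_t(x)-\nu_{t+1}(x)$ is a nonnegative
multiple of $x_L-x_R$. The sum $\sum_{i\le t<j}w_{ij}(x_i-x_j)$ is a positive
multiple of $x_L-x_R$. Neither multiplier depends on $x$.

(d) Apply (c) to the $m$th unit vector $x$, for which
$\nu_1(x)=\beta_m/\Gamma$, $\nu_m(x)=s_m$ and $\nu_k(x)=\alpha_m/\Gamma$.
Summing over $t<m$ and over $t\ge m$ gives
\[
\sum_{i<m}w_{im}\ell_{im}=s_m-\beta_m/\Gamma,\qquad
\sum_{j>m}w_{mj}\ell_{mj}=s_m-\alpha_m/\Gamma.
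\]
Subtracting these from \eqref{eq:dflow} leaves $\pi_m-s_m$ in both cases.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:triangles}}
\begin{proof}
Regard arrays indexed by increasing tuples as alternating functions, which
vanish on tuples with a repeated entry. Let $\partial$ be the usual
coboundary: $\partial f(c_0,\dots,c_t)$ is the alternating sum of the values
of $f$ with one argument omitted. Thus $\partial\partial=0$ and
$\partial\Lambda(i,m,j)=\Lambda_{im}+\Lambda_{mj}-\Lambda_{ij}$. An array $f$
on pairs with $\partial f=0$ is the coboundary of $c\mapsto f(1,c)$.

Use the inner product in which an increasing tuple $\mathbf c=(c_0,\dots,c_t)$
has weight $u_{c_0}\beta_{c_0}\cdots\beta_{c_t}/\Gamma$. A pair $(i,j)$ then
has weight $w_{ij}$. The adjoint of $\partial$ is
\[
\partial^*f(\mathbf c)=\sum_c\kappa_{c_0}(c)f(c,\mathbf c),\qquad
\kappa_i(c)=\beta_c\min(1,u_c/u_i)=\Gamma w_{ic}/\alpha_i.
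\]
For an array $\Omega$ on triples and $i<m<j$,
\begin{align*}
\partial\partial^*\Omega(i,m,j)&=\sum_c\big[\kappa_m(c)\Omega(c,m,j)
-\kappa_i(c)\Omega(c,i,j)+\kappa_i(c)\Omega(c,i,m)\big],\\
\partial^*\partial\Omega(i,m,j)&=\sum_c\kappa_i(c)\big[\Omega(i,m,j)
-\Omega(c,m,j)+\Omega(c,i,j)-\Omega(c,i,m)\big].
\end{align*}
Let $\mathcal L=\partial\partial^*+\partial^*\partial$ and
$\bar\kappa_m=\sum_c\kappa_m(c)=\Gamma/(r_m\alpha_m)$. Since $u$ is
nondecreasing, $\kappa_i(c)\ge\kappa_m(c)$, with equality for $c\ge m$. Adding
the two lines gives
\begin{equation}\label{eq:laplace}
\mathcal L\Omega(i,m,j)=\bar\kappa_m\Omega(i,m,j)
+\sum_{c<m}\big(\kappa_i(c)-\kappa_m(c)\big)\big(\Omega(i,m,j)-\Omega(c,m,j)\big).
\end{equation}
Fix $m$ and $j$. The last sum is nonpositive at an $i<m$ that minimizes
$\Omega(i,m,j)$. Hence $\mathcal L\Omega\ge0$ on increasing triples implies
$\Omega\ge0$ on them. Applying this to $\pm\Omega$ shows that $\mathcal L$ is
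invertible. By \eqref{eq:d},
\[
0\le\partial d(i,m,j)\le\min(d_{im},d_{mj}),
\]
so $\Omega=\mathcal L^{-1}\partial d$ is nonnegative.

Let $f=d-\ell$. Then $\partial f=\partial d$ because $\ell$ is additive, and
$\partial^*f=0$ by Lemma~\ref{lem:weights}(d). We have
$\partial^*\partial\Omega=\partial(f-\partial^*\Omega)$. The images of
$\partial^*$ and $\partial$ are orthogonal, so both sides vanish. Therefore
$f-\partial^*\Omega$ is a coboundary. It is also in the kernel of
$\partial^*$, so it is zero. Thus
$\langle f,\Lambda\rangle=\langle\Omega,\partial\Lambda\rangle$. This is the
claimed identity, with
$\omega_{imj}=\alpha_i\beta_m\beta_j\Omega(i,m,j)/\Gamma$.

For $i,c<m$, the quantity
$\alpha_i(\kappa_i(c)-\kappa_m(c))=\Gamma w_{ic}-\alpha_i\alpha_c/u_m$ is
symmetric in $i$ and $c$. Multiplying \eqref{eq:laplace} by $\alpha_i$ and
summing over $i<m$ therefore cancels the last sum, and gives
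\[
\sum_i\omega_{imj}=w_{mj}\,r_m\sum_{i<m}w_{im}\,\partial d(i,m,j).
\]
This is at most $w_{mj}r_m$ by Lemma~\ref{lem:weights}(b). It is at most
$w_{mj}d_{mj}$ because $r_m\sum_{i<m}w_{im}\le1$.

Finally, let $v(i)=\sum_{j>m}\beta_j\Omega(i,m,j)$, so that
$\sum_j\omega_{imj}=w_{im}v(i)$. Multiply \eqref{eq:laplace} by $\beta_j$, sum
over $j>m$, and take an $i<m$ that maximizes $v$. This gives
\[
\max v\le\bar\kappa_m^{-1}\sum_{j>m}\beta_jd_{mj}
=r_m\sum_{j>m}w_{mj}d_{mj}\le r_m.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:design}}
\begin{proof}
\textbf{Choice of $z$.} By Lemma~\ref{lem:weights}(a), the continuous map
$z\mapsto(z_mr_m(1+s_m)/\rho_m)_m$ sends the box
$\prod_m[\frac1{2\rho_m},\frac2{\rho_m}]$ into itself. Brouwer's theorem gives
a $z$ with
\[
r_m(1+s_m)=\rho_m\qquad\text{for all }m.
\]
Then $\sum_{c\ne m}w_{mc}=(1-s_m)/r_m=(1-s_m^2)/\rho_m\le1/\rho_m$, which
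bounds the total weight.

We prove the inequality for every such $z$. Reversing the order of the
elements and negating $p$ and $q$ exchanges $\alpha$ with $\beta$ and preserves
the weights. We may therefore assume that $b=k$ or that
$h:=q(a,b)\ge\rho_a+\rho_b$. We may also assume $h>0$.

Let $x_c=\min(h,q(c,b)^+)$. Then $0=x_b\le x_c\le x_a=h$, and
$x_i-x_j\le q(i,j)^+$ for all $i,j$ by \eqref{eq:tri}. Let $\zeta_a=r_a$,
$\zeta_b=-r_b$, and $\zeta_c=0$ otherwise. For a pair $i<j$, whose subscripts
we usually omit, define
\[
D=(q(i,j)+d/2)^2,\qquad U=x_i-x_j,\qquad\xi=\zeta_i-\zeta_j,\qquad S=\xi(2U-\xi),
\]
\[
\Lambda^1=\max(2U-\xi,\xi),\qquad
\Lambda^0=\begin{cases}(2U-\xi)^+&\text{if }\xi\ge0,\\ \xi&\text{if }\xi<0.\end{cases}
\]
Our goal is a lower bound on $\sum wD$. Note that $\Lambda^0\le\Lambda^1$,
with equality if $\xi=0$. If $\xi>0$, then $i=a$ or $j=b$, and so $U\ge0$. If
$\xi<0$, then $j=a$ or $i=b$.

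Call a pair \emph{long} if $0<|\xi|<d$ or if it is $(a,b)$. Let
$\Lambda=\Lambda^0$ on long pairs and $\Lambda=\Lambda^1$ on the others. Put
\[
e=\Lambda^1-\Lambda\ge0,\qquad
\Delta=w_{ab}d_{ab}e_{ab}+\sum_{(i,j)\ne(a,b)}w|\xi|e.
\]
The theorem follows from the three inequalities below.

\medskip\noindent\textbf{Step 1: $\sum wD\ge\sum w(S+d\Lambda)+\Delta$.}
We argue pair by pair. Suppose first that $U>0$ or $U\le-d/2$, which includes
the pair $(a,b)$. We have $q(i,j)\ge U$ when $U>0$ and $q(i,j)\le U$ when
$U<0$, so $D\ge(U+d/2)^2$. Moreover,
\[
(U+d/2)^2=S+d(2U-\xi)+(U-\xi-d/2)^2=S+d\xi+(U-\xi+d/2)^2.
\]
Hence $D\ge S+d\Lambda^1=S+d\Lambda+de$. This suffices, because for pairs
other than $(a,b)$, $e>0$ implies $d>|\xi|$.

Now suppose that $-d/2<U\le0$. We show that
\[
S+d\Lambda+|\xi|e=S+d\Lambda^0+\min(d,|\xi|)(\Lambda^1-\Lambda^0)
\]
is nonpositive.
\begin{itemize}
\item If $\xi=0$, it equals $0$.
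\item If $\xi>0$, then $U=0$, and it equals $-\xi^2+\min(d,\xi)\xi$.
\item If $U\le\xi<0$, it equals $\xi(2U+d)-\xi^2$.
\item If $\xi<U$ and $d>|\xi|$, it equals $\xi(\xi+d)$.
\item If $\xi<U$ and $d\le|\xi|$, it equals $(\xi+d)(2U-\xi)$, where
$2U-\xi>-d-\xi\ge0$.
\end{itemize}

\noindent\textbf{Step 2: $\sum w(d-\ell)\Lambda\ge-\Delta$.}
Consider a triple $i<m<j$. Since $U$ and $\xi$ are additive,
$\Lambda^1_{ij}\le\Lambda^1_{im}+\Lambda^1_{mj}$. Therefore
\begin{equation}\label{eq:defect}
\Lambda_{im}+\Lambda_{mj}-\Lambda_{ij}\ge-e_{im}-e_{mj}.
\end{equation}
We claim that the left side is nonnegative when $m\notin\{a,b\}$. This is
clear if neither $(i,m)$ nor $(m,j)$ is long. Otherwise $(i,j)$ is long too:
either it is $(a,b)$, or it has the same $\xi$ as the long pair and at least
as large a $d$. It then suffices to show
$\Lambda^0_{ij}\le\Lambda^0_{im}+\Lambda^0_{mj}$. If $\xi_{im},\xi_{mj}\ge0$,
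this is subadditivity of the positive part. If $\xi_{im}<0$, then $i=b$,
$\Lambda^0_{ij}=\Lambda^0_{im}=-r_b$ and $\Lambda^0_{mj}\ge0$. The case
$\xi_{mj}<0$ is symmetric.

Apply Lemma~\ref{lem:triangles}, using \eqref{eq:defect} for $m\in\{a,b\}$. A
pair with exactly one endpoint $m$ in $\{a,b\}$ contributes its $-e$ with
total coefficient at most $wr_m=w|\xi|$. It remains to consider $(a,b)$. If
$h\ge\rho_a+\rho_b$, then $U_{ab}\ge\xi_{ab}$, so $e_{ab}=0$. If $b=k$, then
no triple has middle $b$, and the coefficient of $-e_{ab}$ is
$\sum_i\omega_{iab}\le w_{ab}d_{ab}$.

\medskip\noindent\textbf{Step 3: $\sum w(S+\ell\Lambda)\ge2h-\rho_a-\rho_b$.}
Let $\ell'_{ij}$ be the sum of $\ell_t$ over $\max(i,a)\le t<\min(j,b)$. For
any vector $y$, the definition of $\nu$ and Lemma~\ref{lem:weights}(c) give
\[
\sum w(\xi+\ell')(y_i-y_j)
=\big(y_a-\nu_a(y)\big)-\big(y_b-\nu_b(y)\big)+\big(\nu_a(y)-\nu_b(y)\big)
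=y_a-y_b.
\]
For $y=2x-\zeta$ this reads $\sum w\big(S+\ell'(2U-\xi)\big)=2h-r_a-r_b$.

If $\xi\ge0$, then $\ell\Lambda\ge\ell(2U-\xi)^+\ge\ell'(2U-\xi)$. If $\xi<0$,
then $\ell'=0$ and $\ell\Lambda\ge\ell\xi$. By Lemma~\ref{lem:weights}(d), the
sum of $w\ell\xi$ over the latter pairs is at least $-r_as_a-r_bs_b$. Hence
\[
\sum w(S+\ell\Lambda)\ge2h-r_a(1+s_a)-r_b(1+s_b)=2h-\rho_a-\rho_b.\qedhere
\]
\end{proof}

\section{Proofs of Section~\ref{sec:insertion}}\label{app:insertion}
We use the noisy binary search of~\cite{FRPU94}. It makes at most
$\cO(\log(N/\delta))$ queries. If each query is answered correctly with
probability at least $\frac23$, independently, then it finds the position of
an element in a sorted list of length at most $N$ with probability at least
$1-\delta$.

\subsection*{Proof of Lemma~\ref{lem:insertion}}
\begin{proof}
Let $\theta=\epsilon/6$. The algorithm maintains a list of pivots in which
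each pivot has $\tp>\theta$ against its predecessor. Every other processed
element $e$ is attached to a pivot $c$ with $|\tp(e,c)|\le3\theta$.

Consider a new element $e$. By SST, $|\tp(e,c)|>\theta$ for every pivot $c$
except possibly the two adjacent to $e$ in the true ranking. Split the pivots
into three sublists by their index modulo $3$. One sublist contains neither
exception. Search for $e$ in each sublist with error probability
$\delta/(2|S|)$, answering each query by a majority of $\cO(\theta^{-2})$
comparisons.

Each search narrows the position of $e$ in the full list to at most three
consecutive slots. The at most $12$ pivots that border these slots include
those truly adjacent to $e$, unless the search on the good sublist fails.
Estimate $\tp(e,c)$ for these pivots to within $\theta$, with total error
probability $\delta/(2|S|)$.

If some estimate lies in $[-2\theta,2\theta]$, attach $e$ to that pivot.
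Otherwise all these gaps exceed $\theta$ in absolute value and their signs are
known. Insert $e$ as a pivot just after the last one with a positive estimate,
or at the front if there is none. In both cases the invariant is preserved, at
a cost of $\cO(\theta^{-2}\ln(|S|/\delta))$ comparisons.

Output the pivots in order, each followed by its attached elements. By
\eqref{eq:tri}, this is a $6\theta$-ranking.
\end{proof}

\section{Proofs of Section~\ref{sec:main}}

\subsection*{Proof of Lemma~\ref{lem:locate}}
\begin{proof}
Let $i=i(e)$ and $\Phi=\frac12\ln(\mu(V_i)\mu(V_{i+1}))$. The updates keep
$\mu$ a probability measure, so $\Phi\le0$. Initially
$\Phi\ge-\ln(11(n+2)/K(e))$. Call an iteration \emph{near} if
$j\in\{i,i+1\}$, and \emph{far} otherwise.

If $j<i$, then $\tp(e,c_j)>\epsilon'$ by SST and \eqref{eq:groups}, and both
masses are multiplied by $1+2\epsilon'X$. So $\Phi$ gains at least
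$I(\epsilon')\ge2\epsilon'^2$ in expectation. The case $j>i+1$ is symmetric.

If $j=i$, the product of the two masses is multiplied by
$(1+2\epsilon'X)(1+2\epsilon'\theta X)$, where $\theta\in[-1,1]$ is determined
by $\mu$. This factor is at least as large at $X=1$ as at $X=-1$, and
$\Pr(X=1)\ge\frac12$. The expected change of $\Phi$ is therefore at least
$\frac12\ln(1-4\epsilon'^2)=-\cO_\eta(\epsilon^2)$. The case $j=i+1$ is
symmetric.

In a near iteration, the markers of Step 3 include $c_{\max(i-1,1)}$ and
$c_{\min(i+2,M)}$. The value $g(e,\cdot)$ is above $1-\eta$ at the first and
below $-(1-\eta)$ at the second, so accurate estimates produce an output. Each
near iteration thus ends the search with probability at least $\lambda/2$, and
the expected number of near iterations is at most $2/\lambda$. By optional
stopping, the expected number of far iterations is at most
\[
\frac{\ln(11(n+2)/K(e))+\cO_\eta((\ln n)^{3/4})}{2\epsilon'^2}.
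\]
A group has at most $R^2$ markers, so an iteration costs
$1+\cO_\eta((\ln n)^{-1/4})$ comparisons in expectation. This proves the bound
on the cost.

By Markov's inequality, the search gives up with probability $\cO(1/\ln n)$.
It takes at most $\ln^2n$ light estimates, so all are accurate with
probability $1-o(1)$.

If $e$ is well placed, the output rule gives
$\lo(e)\preceq_{4\eta}e\preceq_{4\eta}\up(e)$. Hence
$c_j\preceq_{5\eta}e\preceq_{5\eta}c_{j+1}$ for its region $j$. By SST and
\eqref{eq:groups}, this forces $j\le i+1$ and $j+1\ge i$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:trim}}
\begin{proof}
An interval of the true ranking that contains $h$ anchors contains at most
$(h+2)L$ elements that are not lonely.

The well-placed elements of the gap bin of $t$ and $t'$ satisfy $g(e,t)>2\eta$
and $g(t',e)>2\eta$. By SST these conditions define an interval of the true
ranking. Any anchor in this interval lies strictly between $t$ and $t'$ in the
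anchor list. There are at most $|A|/R$ such anchors if $t$ and $t'$ belong to
a large group $A$, and none otherwise.

By Lemma~\ref{lem:locate}, the well-placed elements of region $j$ lie between
$c_{\max(j-1,1)}$ and $c_{\min(j+2,M)}$ in the true ranking. Each anchor $s$
of a group $A_{j'}$ with $j'<M$ satisfies
$c_{j'}\preceq_\eta s\preceq_\eta c_{j'+1}$. By \eqref{eq:groups}, only the
$n_j^{(2)}$ anchors with $|j'-j|\le2$ can lie in that interval.

So in every gap bin and every region, the elements that are well placed and
not lonely fit within the limit. Each of the two rounds of trimming therefore
removes at most as many elements as are lonely or misplaced.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:complete}}
\begin{proof}
Let $F(l)=\sum_{i=1}^{k-l\sigma}G(i,i+l\sigma)$, which lies in $[0,2k]$. Since
$4B_y=B_{y+1}-1$, the differences $F(4B_y)-F(B_y-1)$ telescope. Some
$B\in\{B_0,\dots,B_{Y-1}\}$ therefore has $F(4B)-F(B-1)\le2k/Y$.

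Sum over $2B\sigma<i\le k-2B\sigma$. The values $G_i$ add up to $F(4B)$, and
the values $G(i+\sigma,i+B\sigma)$ include all but at most $4B\sigma$ terms of
$F(B-1)$. So the nonnegative differences $G_i-G(i+\sigma,i+B\sigma)$ add up to
at most $2k/Y+8B\sigma$. The same holds on the left of $i$. The number of
irregular positions is thus at most
\[
4B\sigma+\frac2\eta\Big(\frac{2k}Y+8B\sigma\Big)
\le4\gamma k+\frac{20B_Y\sigma}\eta\le4\gamma k+60|A|.
\]

Next let $i$ be regular, and let $e=e_i$ and a later neighbor $e'$ be well
placed. The chain
$e'\preceq_{4\eta}\up(e')\preceq_{G_i+\eta}\lo(e)\preceq_{4\eta}e$ gives
$g(e',e)\le G_i+9\eta$. By regularity and \eqref{eq:spacing}, there are
markers $t,t'$ in the range from $\up(e)$ to $\lo(e')$ with
$g(t',t)\ge G_i-2\eta$. Since $t'\preceq_{5\eta}e'$ and $e\preceq_{5\eta}t$,
we get $g(e',e)^+\ge G_i-12\eta$. Also $e\preceq_{9\eta}e'$. Hence
$|g(e',e)-G_i|\le21\eta$, and earlier neighbors are symmetric.

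A regular element is therefore accepted if it and its neighbors are well
placed and the relevant probes err by at most $\tau$.

Finally, consider a block of well-placed elements whose light estimates and
probes err by at most $\tau$. The true matrix shows that Step 1 finds some
$p$, and this $p$ is within $2\tau$ of $g$. Steps 2 and 3 then pass. Blocks
and neighborhoods have size $\cO_\eta(1)$, which bounds the charges.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:evidence}}
\begin{proof}
In (a) the two choices of $h$ are symmetric, and the claim is trivial for
$h\le\frac14$. So let $h=g(a,t^+)>\frac14$.

\medskip\noindent\textbf{Blocks.}
Let $Q=\sum_{i<j}w_{ij}(p(i,j)-g(e_i,e_j))^2$. Since
$3\tau\sqrt{2L+1/\eta}\le\eta$, the triangle inequality in the weighted
Euclidean norm shows that the total evidence is at least
$((\sqrt Q-\eta)^+)^2\ge\min(1,Q)-2\eta$.

For (a), Step 2 of the test gives $g(a,e_k)\ge h-6\eta>0$, so $a\ne e_k$.
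Theorem~\ref{thm:design} with $b=k$ gives $Q\ge2h-\frac12-13\eta$. For (b), it
gives $Q\ge1$.

\medskip\noindent\textbf{Bands.}
Call $c$ \emph{stray} unless $\lo(c)\preceq_{6\eta}c\preceq_{6\eta}\up(c)$. A
stray neighbor contributes evidence at least $\eta^3$. We may therefore assume
that each element under consideration has fewer than $\eta^{-3}\le\eta B$
stray neighbors.

By the \emph{distance} of a probe we mean the distance from the true gap to
its window. Let $a=e_i$. Its probe with a later neighbor $c^+$ has distance at
least $g(a,c^+)+G_i-22\eta$. Its probe with an earlier neighbor $c^-$ has
distance at least $g(a,c^-)-G_i-22\eta$. Likewise, for $b=e_{i'}$ with later
and earlier neighbors $f^+$ and $f^-$, the distances are at least
$g(f^\pm,b)\mp G_{i'}-22\eta$.

(a) A neighbor $c$ that is not stray has $c\preceq_{7\eta}t^+$, so
$g(a,c)\ge h-7\eta$. For at least $(1-\eta)B$ values of $l$, neither of
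$e_{i\pm l\sigma}$ is stray. For each such $l$ the two distances add up to at
least $2h-58\eta$. Hence
\[
\cE(a)\ge2(1-\eta)(h-29\eta)^2.
\]
This exceeds $1$ if $h>1$. Otherwise it is at least
$2h^2-118\eta\ge2h-\frac12-118\eta$.

(b) Suppose first that $g(a,c)\le0$ for some neighbor $c$ of $a$ that is not
stray. Let $t=\up(e_{i'+2B\sigma})$. For each earlier neighbor $f^-$ of $b$
that is not stray,
\[
a\preceq_0c\preceq_{7\eta}t\preceq_{G_{i'}+\eta}\lo(f^-)\preceq_{6\eta}f^-.
\]
So $g(f^-,b)^+>1+86\eta-G_{i'}>0$, and the probe of $b$ with $f^-$ has
distance above $1$. There are at least $(1-\eta)B$ such probes, so
$\cE(b)\ge1-\eta$. The case in which $g(f,b)\le0$ for some neighbor $f$ of $b$
that is not stray is symmetric.

In the remaining case, $g(a,c)>0$ and $g(f,b)>0$ for all such neighbors. For
$B<l<2B$, consider
\[
c^+=e_{i+l\sigma},\quad f^+=e_{i'+(l+1)\sigma},\quad
c^-=e_{i-(l+1)\sigma},\quad f^-=e_{i'-l\sigma}.
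\]
For at least $B-3-2\eta B\ge(1-3\eta)B$ values of $l$, none of these is stray,
$c^+\ne b$ and $f^-\ne a$. The probes that arise from these $l$ are all
distinct. By \eqref{eq:spacing}, $c^\pm\preceq_{13\eta}f^\pm$, so
$g(a,c^\pm)+g(f^\pm,b)>1+87\eta$. The four distances add up to more than $2$,
and so their squares add up to more than $1$. Each probe has weight $1/B$, so
$\cE(a,b)\ge1-3\eta$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:accepted}}
\begin{proof}
Condition on everything that happens before the probes are run. The probes are
then independent.

Call a candidate $a$ an \emph{outlier} if $g(a,t^+)>\frac34$ or
$g(t^-,a)>\frac34$, where $t^\pm$ are the end markers of its zone. By
Lemma~\ref{lem:evidence}(a), an outlier is accepted with probability at most
$\delta/(n\ln n)$.

Now let $a$ precede $b$, where $g(a,b)>1+100\eta$ and neither candidate is an
outlier. We claim that $\cE(a,b)\ge1-300\eta$, and that their regions
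$j\le j'$ differ by at most one. If they share a zone, this follows from
Lemma~\ref{lem:evidence}(b).

Otherwise let $t$ be the upper end marker of the zone of $a$, and $t'$ the
lower end marker of the zone of $b$. Since $t\preceq_\eta t'$, we have
$g(a,t)^++g(t',b)^+>1$, so both terms lie in $(\frac14,\frac34]$. Adding the
two bounds from Lemma~\ref{lem:evidence}(a) gives $\cE(a,b)\ge1-300\eta$.
Suppose that $j'\ge j+2$. We have $a\preceq_{3/4+\eta}c_{j+1}$, so
\eqref{eq:groups} rules out $c_{j+2}\preceq_0a$. Then
$a\preceq_0c_{j+2}\preceq_\eta t'\preceq_{3/4}b$, contradicting $g(a,b)>1$.
This proves the claim.

Charge each such pair to the member whose level is lower. A pair charged to an
element of region $j$ is accepted with probability at most
$\delta/(n\,n_j^{(3)}\ln n)$. After trimming, regions $j-1$, $j$ and $j+1$
hold at most $9Ln_j^{(3)}$ elements. A union bound over outliers and pairs
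gives failure probability at most $(9L+1)\delta/\ln n$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:reinsert}}
\begin{proof}
The pointer advances at most $n/H$ times, and each leftover takes $H$ further
estimates.

Suppose $e$ is placed between $y_u$ and $y_{u+1}$. Then
$e\preceq_\eta y_{u+1}$. Either $u=0$, or $e$ or an earlier leftover had a
positive estimate against $y_u$. In all cases $y_u\preceq_{2\eta}e$. Leftovers
in the same slot keep their order from \IR. Any other pair is connected
through the accepted list at an extra cost of at most $3\eta$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Fix $\eta$. By Lemmas~\ref{lem:accepted} and~\ref{lem:reinsert}, with
probability $1-o(\delta)$ the run is sound and its output is a
$(1+103\eta)\epsilon$-ranking.

Call a run \emph{typical} if the following hold.
\begin{enumerate}
\item There are at most $2\gamma n$ anchors and at most $\gamma n$ lonely
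elements.
\item Given the outcome of Step 1 of \LV, the total cost of \textsc{Locate}
exceeds its expectation by at most $n/\epsilon^2$, and there are $o(n)$
misplaced elements.
\item In the tests, only $o(n)$ light estimates and probes err by more than
$\tau$.
\end{enumerate}
The full segments lack anchors independently, each with probability at most
$e^{-1/\gamma}<\gamma/2$. Given Step 1, the searches are independent and each
costs at most $\ln^2n/\epsilon^2$. The tests take $\cO_\eta(n)$ estimates, and
given the past each errs with probability $o(1)$. Apply the Hoeffding--Azuma
inequality, allowing each count a deviation of $n/\ln n$. For large $n$, a run
is sound but not typical with probability at most $e^{-n^{2/3}}$.

Consider a sound and typical run. By Lemmas~\ref{lem:trim}
and~\ref{lem:complete}, there are $\cO(\gamma n)$ leftovers. The run therefore
takes $\cO(\eta^3n)$ heavy estimates. These and the two calls to \IR\ cost
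$\cO(\eta)N^*$ comparisons.

The probes have weight at most $1+2\eta$ per element, plus $1/\eta$ per block.
There are $\cO(\gamma n)$ blocks and every level is $\cO(\ln\frac n\delta)$.
So the extra weight of the blocks costs $\cO(\eta)N^*$. The weight of the
misplaced elements, the light estimates in the blocks, and the additive terms
in the probes cost $o(N^*)$.

A well-placed element $e$ in region $j$ has $n_j^{(3)}\le K(e)$. By
Lemma~\ref{lem:locate}, the searches and the remaining weight therefore cost
at most
\[
\frac{1+\cO(\eta)}{2\epsilon^2}\sum_e\Big(\ln\frac n{K(e)}
+\ln\frac{nK(e)}\delta+o(\ln n)\Big)\le(1+\cO(\eta))N^*.
\]
Every run, sound or not, costs $\cO_\eta(N^*\ln n)$. So the expected cost is
also at most $(1+\cO(\eta))N^*$.

If $\delta\ge e^{-\sqrt n}$, stop any run that is about to exceed the bound
for sound and typical runs. This adds at most $e^{-n^{2/3}}=o(\delta)$ to the
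error probability.

Replacing $\epsilon$ by $\epsilon/(1+103\eta)$ costs another factor of
$1+\cO(\eta)$. All of the above holds for $n\ge n_0(\eta)$, where $n_0$ does
not depend on $\epsilon$, $\delta$ or the model. Let $\eta\to0$ slowly enough
that $n\ge n_0(\eta)$, and use \IR\ for the finitely many $n$ that remain.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $k=\lceil\ln n\rceil$, $M=\lfloor n/k\rfloor$ and
$\bar\epsilon=(1+\frac1n)\epsilon$. Choose a uniformly random ordered
partition of the elements into $M$ \emph{full} clusters of size $k$ and a
lowest cluster that holds the rest. An element of a higher cluster has
$\tp=\bar\epsilon$ against an element of a lower one.

Each full cluster is \emph{split} with probability $1/k$, independently. All
other clusters are \emph{plain}, and their elements are tied. A split cluster
has a uniformly random \emph{type} $(a,b)$, an ordered pair of distinct
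members. It has $\tp(a,b)=\bar\epsilon$ and
$\tp(a,c)=\tp(c,b)=\bar\epsilon/2$ for its other members $c$, which are tied
with each other.

These models satisfy SST and STI. Within a cluster the gaps are additive. For
a triple not within one cluster, the outer gap and at least one inner gap take
the largest value $\bar\epsilon$.

Let $N_0$ count the comparisons within plain full clusters, and let $N_1$
count those with $\tp\ne0$. These are disjoint sets of comparisons. We bound
their expectations over the random model, which we may assume to be finite.
The \emph{transcript} consists of the comparisons, their outcomes and the
algorithm's randomness.

\medskip\noindent\textbf{Finding the clusters.}
Compare the joint law of the model and the transcript with the law in which
every comparison is a fair coin. By the chain rule, their relative entropy is
at most $I(\bar\epsilon)\E N_1$. The output lists the clusters in the correct
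order with probability at least $1-\delta$ under the first law, and at most
$k^n/n!$ under the second. By the data-processing inequality,
\[
I(\bar\epsilon)\,\E N_1\ge(1-\delta)\ln\frac{n!}{k^n}-\ln2
=(1-\delta-o(1))\,n\ln n.
\]

\noindent\textbf{Checking the clusters.}
For $a,b$ in a full cluster $C$, let $L_{ab}$ be the likelihood ratio of type
$(a,b)$ against plain, computed from the comparisons within $C$. Let
$\bar L_C=1-\frac1k+\frac1{k^2(k-1)}\sum_{a\ne b}L_{ab}$. Given the partition
and the transcript, the likelihood factorizes, so the states of the clusters
are independent. The cluster $C$ has type $(a,b)$ with posterior probability
$L_{ab}/(k^2(k-1)\bar L_C)$, and is plain with posterior probability at most
$1/\bar L_C$.

Let $e_C$ be the posterior probability that $C$ has a type $(a,b)$ for which
the output puts $a$ before $b$. Then
\[
\min(L_{ab},L_{ba})\le k^3\bar L_Ce_C\qquad\text{for all distinct }a,b\in C.
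\]
The posterior probability of failure is at least $1-\exp(-\sum_Ce_C)$. By
Markov's inequality,
\[
\Pr\Big(\sum_Ce_C>k\delta\Big)\le\frac\delta{1-e^{-k\delta}}\le\delta+\frac1k.
\]

Independently of everything else, pick a uniformly random full cluster $C$ and
a uniformly random pair $\{a,b\}$ in it. Then $e_C>k^2\delta/M$ with
probability at most $\delta+2/k$. The cluster is split with probability $1/k$,
and it is plain with $\bar L_C>k$ with probability at most $1/k$. So with
probability at least $1-\delta-4/k$, the cluster is plain and
\[
-\ln\min(L_{ab},L_{ba})\ge\ln\frac M{k^6\delta}=(1-o(1))\ln\frac n\delta.
\]

Write $-\ln\min(L_{ab},L_{ba})=P+|X|$, where $P=-\frac12\ln(L_{ab}L_{ba})$ and
$X=\frac12\ln(L_{ab}/L_{ba})$. Let $J(t)=-\frac12\ln(1-4t^2)$. Consider a
comparison within $C$ whose gap under type $(a,b)$ would be $\pm t$. It adds
$J(t)$ to $P$ and $\pm\frac12\ln\frac{1+2t}{1-2t}$ to $X$. The square of the
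latter is at most $5J(t)$ for $t\le0.3$, and its sign is fair when $C$ is
plain.

Let $y=\E[P\cdot\mathbf 1_{C\text{ plain}}]$. By optional stopping,
$\E[X^2\cdot\mathbf 1_{C\text{ plain}}]\le5y$. Hence
$y+\sqrt{5y}\ge(1-\delta-o(1))\ln\frac n\delta$, and so
$y\ge(1-\delta-o(1))\ln\frac n\delta$.

A comparison within $C$ has $t=\bar\epsilon$ for one pair $\{a,b\}$,
$t=\bar\epsilon/2$ for $2(k-2)$ pairs, and $t=0$ for the others. Therefore
\[
y=\frac{J(\bar\epsilon)+2(k-2)J(\bar\epsilon/2)}{M\binom k2}\,\E N_0
=(1+o(1))\frac{-2\ln(1-\epsilon^2)}n\,\E N_0.
\]

Add the bounds on $\E N_0$ and $\E N_1$, and use
$I(\bar\epsilon)=(1+o(1))I(\epsilon)$. This proves the first bound of the
theorem on average over the models, and hence for one of them. Finally, for
$\epsilon\le\frac14$, both
$I(\epsilon)=\sum_{l\ge1}\frac{(2\epsilon)^{2l}}{2l(2l-1)}$ and
$-2\ln(1-\epsilon^2)$ are at most $2\epsilon^2(1+\epsilon^2)$. This gives the
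second bound.
\end{proof}

\end{document}
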